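\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Tight Complexity of Randomized Smoothing for\\ Zeroth-Order Nonconvex Nonsmooth Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines, up to logarithmic factors, how many stochastic function evaluations are needed to find an $\epsilon$-stationary point of $F_\delta+h$. Here $F_\delta$ is the radius-$\delta$ smoothing of a nonconvex $G$-Lipschitz function on $\R^d$, and $h$ is a known convex regularizer. When stationarity is measured by the proximal gradient mapping with any stepsize $\gamma\le\delta/G$, and the initial gap is $\Delta$, the complexity is
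\[
\widetilde\Theta\Big(\frac{dG^2\Delta}{\epsilon^3}\min\Big\{\frac{\sqrt d}{\delta},\frac{1}{\gamma\epsilon}\Big\}\Big).
\]
For small stepsizes, the known rate $d^{3/2}\delta^{-1}\epsilon^{-3}$ is therefore optimal, although linear dependence on $d$ is attainable when $h=0$. The lower bound holds for all randomized algorithms, with unrestricted queries and sample reuse. For larger stepsizes, we match it with a zeroth-order Langevin algorithm whose gradient estimates are nearly Gaussian. This algorithm lowers the dimension dependence from $d^{3/2}$ to $d$ for every convex regularizer.
\end{abstract}

\section{Introduction}
We study the composite problem
\begin{align}
\min_{x\in\R^d}\ \phi(x):=F(x)+h(x),\qquad F(x)=\E_\xi[f_\xi(x)],\label{eq:obj}
\end{align}
in which each $f_\xi$ is Lipschitz, possibly nonconvex and nonsmooth, and accessible only through its values. The regularizer $h$ is convex and may encode a constraint.

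The classical approach replaces $F$ by a local average $F_\delta$ and seeks a stationary point of the smoothed problem \cite{NS17,LZJ22,CXL23}. Liu et al.\ \cite{Liu24} carried this out with constraints, and Chen, Yu and Huang \cite{CYH25} with general $h$. The latter make the proximal gradient mapping of $F_\delta+h$ smaller than $\epsilon$ with $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ evaluations. They deduce that the output is a proximal Goldstein stationary point (PGSP) of (\ref{eq:obj}).

For the weaker PGSP conclusion, the factor $d^{3/2}$ has since been reduced to $d$ \cite{LTY26,BK26}, so a regularizer costs nothing under that criterion. These methods show that \emph{some} convex combination of nearby gradients gives a small mapping. They do not solve the smoothed problem. This leaves open whether $d^{3/2}$ is the true cost of the guarantee in \cite{CYH25}, and whether the regularizer affects that cost.

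We answer both questions, as summarized in Table~\ref{table}. First, $\widetilde\Omega(d^{3/2}\delta^{-1}\epsilon^{-3})$ evaluations are necessary for every stepsize $\gamma\le\delta/(\epsilon\sqrt d)$. This range includes the stepsizes of \cite{CYH25}, so their variance-reduced algorithm is nearly optimal jointly in all parameters. To our knowledge, this is the first lower bound for the smoothed problem that is superlinear in $d$. Second, for larger stepsizes we give a zeroth-order proximal Langevin dynamics algorithm (0-PLD) with complexity $\mathcal O(d\gamma^{-1}\epsilon^{-4})$, and prove a matching lower bound. When $h=0$ the criterion does not depend on $\gamma$, and 0-PLD has complexity linear in $d$. Hence the extra factor $\sqrt d$ is caused by the regularizer.

\begin{table}[h]
\centering
\caption{Function evaluation complexity for problem (\ref{eq:obj}), with $G$ and $\Delta$ suppressed. An SSP is a smoothed stationary point (Definition~\ref{def:ssp}). Every SSP is a PGSP.}\label{table}
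\begin{tabular}{llll}
\hline
Algorithm & Criterion & Complexity & Reference\\\hline
Online-to-nonconvex & PGSP only & $\mathcal O(d\delta^{-1}\epsilon^{-3})$ & \cite{LTY26}\\
0-PGD, minibatch & SSP & $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$ & \cite{CYH25}\\
0-PGD, variance reduction & SSP & $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ & \cite{CYH25}\\
0-PLD & SSP, $\gamma\le\delta/G$ & $\mathcal O(d\gamma^{-1}\epsilon^{-4})$ & Theorem~\ref{thm:upper}\\
Any algorithm & SSP & $\widetilde\Omega(\min\{d^{3/2}\delta^{-1}\epsilon^{-3},\,d\gamma^{-1}\epsilon^{-4}\})$ & Theorem~\ref{thm:lower}\\\hline
\end{tabular}
\end{table}

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} defines the criterion and states the lower bound. Section~\ref{sec:alg} gives the algorithm and its guarantee, and Section~\ref{sec:minimax} combines the bounds. Section~\ref{sec:concl} lists what remains open. Related works and all proofs are in the appendices.

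\section{Preliminaries}\label{sec:prelim}
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Problem Formulation}
Let $F_\delta(x)=\E[F(x+\delta b)]$, where $b$ is uniform in the unit ball,\footnote{The average in \cite{CYH25} is written over the sphere. Its gradient estimator is unbiased for the average over the ball, which is the smoothing of \cite{LZJ22} and the one used here.} and let $\phi_\delta=F_\delta+h$.

\begin{assum}\label{as:f}
Each $f_\xi:\R^d\to\R$ is $L_\xi$-Lipschitz, with $\E[L_\xi^2]\le G^2$.
\end{assum}
\begin{assum}\label{as:h}
The function $h:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex, and the initial point $x_0$ satisfies $\phi_\delta(x_0)-\inf\phi_\delta\le\Delta$.
\end{assum}
Since $|F_\delta-F|\le\delta G$, one may always take $\Delta=\phi(x_0)-\inf\phi+2\delta G$, as in \cite{CYH25}.

An \emph{algorithm} knows $h$, $x_0$ and all parameters, and may be randomized. There is a hidden i.i.d.\ sequence $\xi^{(1)},\xi^{(2)},\dots$. In one \emph{evaluation}, the algorithm adaptively chooses any index $e$ and any $y\in\R^d$, and receives $f_{\xi^{(e)}}(y)$. Samples may be reused arbitrarily often.

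\subsection{Zeroth-Order Gradient Estimation}
For $u$ uniform on the unit sphere, the two-point estimator is
\begin{align}
\hat g_\delta(x;u,\xi)=\frac{d}{2\delta}\big[f_\xi(x+\delta u)-f_\xi(x-\delta u)\big]u.\label{eq:ghat}
\end{align}
\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{as:f}, the following hold.\\
1. $\nabla F_\delta(x)=\E[\nabla F(x+\delta b)]=\E[\hat g_\delta(x;u,\xi)]$ and $\|\nabla F_\delta(x)\|\le G$.\\
2. $\nabla F_\delta$ is $\sqrt d\,G/\delta$-Lipschitz, and $\nabla^2F_\delta$ has nuclear norm at most $dG/\delta$ almost everywhere.\\
3. $\PP(\|\hat g_\delta(x;u,\xi)\|\ge t\sqrt d\,L_\xi\mid\xi)\le2e^{-ct^2}$ for all $t>0$.
\end{lemma}
\noindent\textbf{Remark:} By item 2, the bound on the average curvature of $F_\delta$ is $\sqrt d$ times smaller than the bound on its largest curvature. Our results say when this can be exploited in the presence of $h$.

\section{Smoothed Stationary Points and Their Hardness}\label{sec:lower}
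Let $\prox_{\gamma h}(x)=\arg\min_y\{h(y)+\|y-x\|^2/(2\gamma)\}$. The proximal gradient mapping and the Frank--Wolfe gap are
\[
\GG_{\gamma h}(x,g)=\frac{x-\prox_{\gamma h}(x-\gamma g)}{\gamma},\qquad
\mathcal W_h(x,g)=\sup_y\{h(x)-h(y)+\ip{g}{x-y}\}.
\]
\begin{definition}\label{def:ssp}
A point $x$ is a \textbf{$(\gamma,\delta,\epsilon)$-smoothed stationary point (SSP)} if $\|\GG_{\gamma h}(x,\nabla F_\delta(x))\|\le\epsilon$.
\end{definition}
This norm is the quantity bounded in Theorems 2 and 3 of \cite{CYH25}. An SSP is a PGSP, because $\nabla F_\delta(x)$ lies in the Goldstein $\delta$-subdifferential \cite{LZJ22}. The SSP criterion refers to one specific gradient, so it can also be checked: $\mathcal O(dG^2\epsilon^{-2})$ evaluations estimate the norm to within $\epsilon$ at any given point.

Our bounds involve the quantities
\begin{align}
\rho_0=\max\Big\{\frac{\delta}{\sqrt d},\gamma\epsilon\Big\},\qquad
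N_0=\frac{dG^2\Delta}{\epsilon^3\rho_0},\qquad \ell=\lceil8\log N_0\rceil.\label{eq:N0}
\end{align}
For a sufficiently large absolute constant $\ell_0$, we exclude degenerate parameters by requiring
\begin{align}
\ell\ge\ell_0,\qquad \min\Big\{d,\ \frac G\epsilon,\ \frac{\Delta}{\epsilon\rho_0}\Big\}\ge\ell^{10}.\label{eq:range}
\end{align}

\begin{thm}[Lower Bound]\label{thm:lower}
Suppose (\ref{eq:range}) holds. There is a polytope $\Omega\ni0$ with the following property, where $h$ is its indicator and $x_0=0$. For every algorithm making at most $N_0/\ell^{22}$ evaluations, there is a family $\{f_\xi\}$ satisfying Assumptions~\ref{as:f}--\ref{as:h} on which the output is a $(\gamma,\delta,\epsilon)$-SSP with probability at most $1/4$. This instance also satisfies $\phi(x_0)-\inf\phi\le\Delta$.
\end{thm}

\noindent\textbf{Remark:} The proof uses the constraint as a lookup table. Each nonzero vertex of a basic polytope is the sum of an \emph{address} $a_s$ and an unrelated \emph{key} $w_s$. The objective pushes along one hidden address. Since $\Omega$ couples address and key, stationarity forces the point to acquire the key, and holding the key reveals the next address.

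A query that correlates slightly with a hidden address is cheap to find. Such partial knowledge, however, says essentially nothing about the key. Each stage therefore costs $\widetilde\Omega(dG^2\epsilon^{-2})$ evaluations. A binary counter links $\widetilde\Omega(\Delta/(\epsilon\rho_0))$ stages while keeping the objective Lipschitz. Stages can be nearly as short as $\delta/\sqrt d$, because smoothing perturbs any fixed direction by only that much.

\medskip
\noindent\textbf{Comparison with Existing Lower Bounds:} The joint zeroth-order lower bounds of \cite{Zhang26,XY26} concern smooth or Goldstein stationarity. They are linear in $d$, as the upper bounds for those criteria require. Theorem~\ref{thm:lower} is larger by $\sqrt d$ when $\gamma\le\delta/(\epsilon\sqrt d)$.

\section{Zeroth-Order Proximal Langevin Dynamics (0-PLD) Algorithm}\label{sec:alg}
Proximal gradient descent on $\phi_\delta$ uses a stepsize of order at most $\delta/(G\sqrt d)$, and its minibatch analysis needs batches of size $dG^2\epsilon^{-2}$. We use batches of size $\mathcal O(G^2\epsilon^{-2})$ instead. The gradient error then has norm about $\epsilon\sqrt d$, which is too large for a descent argument with an arbitrary nonsmooth $h$.

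Our approach is to make this error nearly an isotropic Gaussian with a fixed variance. It then acts as the noise of a Langevin diffusion, whose effect can be bounded without any bound on the curvature of $h$. Algorithm~\ref{alg:est} rounds the coefficients of the usual estimator and fills up the remaining variance. Write $\nu_d=\E\|Z\|$ for $Z\sim\NN(0,I_d)$.

\begin{algorithm}[h]
\caption{Gaussianized gradient estimation at $x$}\label{alg:est}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} Batchsize $B$, noise level $\epsilon$, radius $\delta$.
\REPEAT
\STATE For $i=1,\dots,B$, draw fresh $\xi_i$ and $Z_i\sim\NN(0,I_d)$. Set $u_i=Z_i/\|Z_i\|$ and
\[c_i=\frac{d}{2\delta\nu_d}\big[f_{\xi_i}(x+\delta u_i)-f_{\xi_i}(x-\delta u_i)\big].\]
\STATE Round each $c_i$, independently and without bias, to one of its two neighbors in $\{\pm2^k:k\in\mathbb Z\}$. Call the result $\hat c_i$, with $\hat c_i=0$ if $c_i=0$.
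\UNTIL{$\sum_i\hat c_i^2\le B^2\epsilon^2$}
\STATE \textbf{Output:} $g=\frac1B\sum_i\hat c_iZ_i+\big(\epsilon^2-B^{-2}\sum_i\hat c_i^2\big)^{1/2}Z_0$, with a fresh $Z_0\sim\NN(0,I_d)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:gauss}
There is an absolute constant $C_0$ such that, under Assumption~\ref{as:f} and with $B=\lceil C_0G^2\epsilon^{-2}\rceil$, Algorithm~\ref{alg:est} uses at most $3B$ evaluations in expectation and
\[
\KL\big(\mathrm{Law}(g)\,\big\|\,\NN(\nabla F_\delta(x),\epsilon^2I_d)\big)\le1.
\]
\end{proposition}
Neither the batchsize nor the divergence depends on $d$. Algorithm~\ref{alg:pld} spreads each such estimate over $d$ short proximal steps, which need no further evaluations.

\begin{algorithm}[h]
\caption{Zeroth-order proximal Langevin dynamics (0-PLD)}\label{alg:pld}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $T,B,\gamma,\delta,\epsilon,x_0$.
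\STATE \textbf{Initialize:} $\lambda=\gamma/d$ and $z_0\sim\NN(x_0,\lambda^2\epsilon^2I_d)$.
\FOR{$t=0,\dots,T-1$}
\STATE Obtain $g_t$ from Algorithm~\ref{alg:est} at $z_t$.
\STATE Draw i.i.d.\ $\zeta_1,\dots,\zeta_d\sim\NN(0,I_d)$ with average $\bar\zeta$, and set $g_{t,j}=g_t+\epsilon\sqrt d\,(\zeta_j-\bar\zeta)$.
\STATE Starting from $z=z_t$, apply for $j=1,\dots,d$ the update
\[z\leftarrow z-\tfrac1d\big[z-\prox_{\lambda h}(z)+\lambda g_{t,j}\big],\]
and let $z_{t+1}$ be the result.
\ENDFOR
\STATE \textbf{Output:} $\hat x=\prox_{\lambda h}(z_{\widetilde T})$, with $\widetilde T$ uniform in $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence of 0-PLD]\label{thm:upper}
Let Assumptions~\ref{as:f}--\ref{as:h} hold, with $\epsilon\le G$, $\gamma\le\delta/G$ and $d\ge\max\{24,G^2\epsilon^{-2}\}$. Run Algorithm~\ref{alg:pld} with $B$ as in Proposition~\ref{prop:gauss} and $T=\lceil d(\Delta\gamma^{-1}\epsilon^{-2}+\log d)\rceil$. Then $\hat x\in\dom h$ and
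\begin{align}
\E\|\GG_{\gamma h}(\hat x,\nabla F_\delta(\hat x))\|^2\le C\epsilon^2.\label{eq:rate}
\end{align}
If $\dom h$ has diameter at most $R$, where $R\ge\gamma\epsilon$, then also $\E[\mathcal W_h(\hat x,\nabla F_\delta(\hat x))]\le CR\epsilon$. The algorithm makes $dT+1$ proximal calls, and its expected number of evaluations is
\[
\mathcal O\Big(\frac{dG^2\Delta}{\gamma\epsilon^4}+\frac{dG^2\log d}{\epsilon^2}\Big).
\]
\end{thm}

\noindent\textbf{Comparison with Existing Results:} The rate $d\gamma^{-1}\epsilon^{-4}$ is the classical one for an objective with $1/\gamma$-Lipschitz gradient \cite{GLZ16}. Theorem~\ref{thm:upper} attains it although the Lipschitz constant of $\nabla F_\delta$ can be $\sqrt d$ times larger. At $\gamma=\delta/G$ the leading term is $dG^3\Delta\delta^{-1}\epsilon^{-4}$, which improves on both 0-PGD bounds of \cite{CYH25} when $d\gg G^2\epsilon^{-2}$.

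On bounded domains and in high dimension, a Frank--Wolfe gap of $\epsilon$ likewise has leading cost $dG^3R^4\Delta\delta^{-1}\epsilon^{-4}$. This is $\sqrt d$ times smaller than in Theorem 4 of \cite{CYH25}. That theorem, however, needs only linear minimization, whereas ours uses proximal calls.

\section{Minimax Complexity}\label{sec:minimax}
Let $N^*$ be the least budget of evaluations with which some algorithm returns a $(\gamma,\delta,\epsilon)$-SSP with probability at least $1/2$ on every instance satisfying Assumptions~\ref{as:f}--\ref{as:h}.

\begin{thm}[Minimax Complexity]\label{thm:main}
If $\gamma\le\delta/G$ and (\ref{eq:range}) holds, then $N_0/\ell^{22}\le N^*\le CN_0$. That is,
\[
N^*=\begin{cases}
\widetilde\Theta\big(d^{3/2}G^2\Delta\,\delta^{-1}\epsilon^{-3}\big),&\gamma\le\delta/(\epsilon\sqrt d),\\[2pt]
\widetilde\Theta\big(d\,G^2\Delta\,\gamma^{-1}\epsilon^{-4}\big),&\gamma\ge\delta/(\epsilon\sqrt d).
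\end{cases}
\]
This holds whether or not the output is required to lie in $\dom h$.
\end{thm}
The first regime is attained by the variance-reduced 0-PGD of \cite{CYH25}, and the second by 0-PLD.

\section{Conclusion}\label{sec:concl}
We have characterized the zeroth-order complexity of the smoothed composite problem for all stepsizes $\gamma\le\delta/G$. A known convex constraint can force a $d^{3/2}$ dependence, and a coarser proximal scale removes it. The results concern smoothed stationarity and do not change the known complexity of PGSPs.

Several questions remain. We have not optimized the logarithmic factors. The hard polytope has exponentially many vertices, so specific regularizers such as the $\ell_1$ norm may be easier. Our bounds need not match for $\gamma>\delta/G$, and we prove no matching lower bound for the Frank--Wolfe gap.

\appendix
\section{Related Works}
\noindent\textbf{Zeroth-Order Upper Bounds:} Kornowski and Shamir \cite{KS24} obtained linear dependence on $d$ for Goldstein stationarity, by applying the conversion of \cite{CMO23} and giving up stationarity of $F_\delta$. The constrained and composite versions are in \cite{BK26,LTY26}. For unregularized smooth problems, it is known that the trace or nuclear norm of the Hessian governs zeroth-order methods \cite{Yue23,Mal23,Trace26}. Theorem~\ref{thm:upper} builds on that idea. Its new content is the treatment of an arbitrary convex $h$.

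\medskip
\noindent\textbf{Lower Bounds:} Chains of hidden directions, and the projection of queries onto a ball, come from \cite{CDHS20,Arj23}. The closest construction is that of Xia and Yuan \cite{XY26}, who attach an estimation problem to every stage and use recursion to enlarge the gap. Our lookup table and counter keep each stage hard at the much smaller scale $\delta/\sqrt d$. The truncation of likelihood ratios in Lemma~\ref{lem:code} follows the soft covering method \cite{HV93}.

\medskip
\noindent\textbf{Langevin Methods:} Langevin dynamics on a Moreau envelope is studied in \cite{DMP18}. Time-averaged guarantees for nonconvex potentials that do not require mixing appear in \cite{Bal22}. Entropic central limit theorems are used to absorb gradient noise in \cite{DNR23}, and a different zeroth-order Langevin method is analyzed in \cite{BL26}.

\section{Supporting Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
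Item 1 follows from Rademacher's theorem and the divergence theorem, which give $\nabla F_\delta(x)=\frac d\delta\E[F(x+\delta u)u]$. This formula and $\E|\ip eu|\le d^{-1/2}$ for unit $e$ give the Lipschitz bound. By Fubini's theorem and dominated convergence, $\nabla^2F_\delta(x)=\frac d\delta\E[u\nabla F(x+\delta u)^\top]$ for almost every $x$. The matrix inside the expectation has nuclear norm at most $G$. Item 3 is L\'evy's concentration inequality, since the scalar factor in (\ref{eq:ghat}) is an odd $dL_\xi$-Lipschitz function of $u$.
\end{proof}

The next four lemmas are known.
\begin{lemma}[Chapters 6 and 10 of \cite{Beck17}]\label{lem:prox}
Let $\psi$ be proper, closed and convex, and let $\beta>0$.\\
1. The Moreau envelope $\psi_\beta(z)=\min_y\{\psi(y)+\|y-z\|^2/(2\beta)\}$ is convex, with $1/\beta$-Lipschitz gradient $(z-\prox_{\beta\psi}(z))/\beta$. The map $\prox_{\beta\psi}$ is $1$-Lipschitz and is the gradient of a convex function.\\
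2. The vector $\GG=\GG_{\beta\psi}(x,g)$ satisfies $\GG-g\in\partial\psi(x-\beta\GG)$. Its norm is nonincreasing in $\beta$ and at most $\mathrm{dist}(0,g+\partial\psi(x))$.
\end{lemma}

Write $\mathsf D(X)=\KL(\mathrm{Law}(X)\|\NN(0,I_d))$, and note that $\mathsf D(X)=\mathsf D(X-\E X)+\frac12\|\E X\|^2$.
\begin{lemma}[Shannon--Stam inequality, see \cite{DCT91}]\label{lem:epi}
If $X_i$ are independent and centered, and $\sum_i\theta_i^2=1$, then $\mathsf D(\sum_i\theta_iX_i)\le\sum_i\theta_i^2\mathsf D(X_i)$.
\end{lemma}

\begin{lemma}[Girsanov and F\"ollmer, see \cite{Leh13}]\label{lem:follmer}
If $W$ is a Brownian motion on $[0,S]$ and $e$ is adapted, then the law of $W+\int_0^\cdot e_s\,ds$ has relative entropy at most $\frac12\E\int_0^S\|e_s\|^2ds$ with respect to Wiener measure. Conversely, every process of finite relative entropy has such a decomposition in its own filtration, with equality.
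\end{lemma}

\begin{lemma}[Feynman--Kac bound, see \cite{Wu00}]\label{lem:fk}
Let $\widetilde U$ have Lipschitz gradient, and let $\pi\propto e^{-\widetilde U/\tau}$ be a probability measure. Let $dX_s=-\nabla\widetilde U(X_s)ds+\sqrt{2\tau}\,dW_s$ with $X_0\sim\pi$. Suppose $\Gamma\ge0$ satisfies $\int\Gamma\psi^2d\pi\le a+\tau\int\|\nabla\psi\|^2d\pi$ for all $\psi\in C_c^\infty$ with $\int\psi^2d\pi=1$. Then $\E\exp\int_0^S\Gamma(X_s)ds\le e^{aS}$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:lower}}
We absorb absolute constants by taking $\ell_0$ large. Set
\begin{gather*}
J=\Big\lfloor\log_2\frac{\Delta}{\ell^7\epsilon\rho_0}\Big\rfloor,\quad K=2^{J+1}-1,\quad m=\Big\lfloor\frac d\ell\Big\rfloor,\quad \rho=2\ell\rho_0,\quad r=\frac{\sqrt d}{\ell},\\
A=\ell^3,\quad \Lambda=\frac{G}{\ell^3\epsilon},\quad k=\frac d{\ell^8},\quad M=\lceil e^k\rceil,\quad n=\Big\lfloor\frac{\Lambda^2k}{100}\Big\rfloor.
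\end{gather*}
There will be $K$ stages, most of which take more than $n$ evaluations. From (\ref{eq:N0})--(\ref{eq:range}),
\begin{align}
\begin{gathered}
1\le J<\ell\le\Lambda,\qquad k\ge\ell^2,\qquad \ell^4\le r\le\sqrt m,\qquad e^{-m/(2r^2)}\le N_0^{-3.5},\\
N_0/\ell^{22}+1\le nK/2,\qquad n,K,d\le N_0.
\end{gathered}\label{eq:params}
\end{align}

\subsection{A Lipschitz Counter}
Take the complete binary tree with leaves at level $0$ and root at level $J$. Let $j(v)$ be the level of node $v$. Number the nodes $1,\dots,K$ in post-order: the left subtree, then the right subtree, then the node itself. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$.

Given $t\in\R^K$, give each node $v$ a \emph{stop} flag, on with probability $\chi(t_v-1)$, and a \emph{done} flag, on with probability $\chi(t_v-3)$. All flags are independent. Search the tree from the root by the following rule.
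\begin{quote}
If the current node is a leaf or its stop flag is on, output it. Otherwise move to its first child (left, then right) whose done flag is off. If there is no such child, output the current node.
\end{quote}
Let $\omega_v(t)$ be the probability that the output is $v$. For $p\in\R^K$, define the smooth function
\[
V(t,p)=\sum_v\omega_v(t)\,y_v,\qquad y_v=10\sum_{u<v}2^{j(u)}+2^{j(v)}(5+p_v).
\]

\begin{lemma}\label{lem:counter}
The function $V$ has the following properties.\\
1. On the set where $t_u\le1$ for all $u\ge i$, it depends only on $(t_u)_{u<i}$ and $(p_u)_{u\le i}$.\\
2. If $\|p\|_\infty\le P$, then $|V|\le2^J(10\ell+P)$, and $\sum_{j(u)=j}|\partial_{t_u}V|\le C2^j(\ell+P)$ for each level $j$. Moreover, $\partial_{p_u}V=2^{j(u)}\omega_u$.\\
3. For every $\theta\in\R^K$, there is a set of at most $2J+1$ nodes that supports $\omega(t)$ whenever $\|t-\theta\|_\infty\le1/4$.\\
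4. Suppose $t_K\le4$, and $|p_u|\le5$ whenever $t_u\le4$. Then $\partial_{t_u}V\ge0$ for all $u$, and $\sum_{j(u)=j}\partial_{t_u}V\le C2^j\ell$. Nodes with $t_u>4$ have $\omega_u=\partial_{t_u}V=0$.
\end{lemma}
\begin{proof}
\textbf{Item 1.} Suppose the output $v>1$ has its stop flag off. If $v$ is internal, then its right child $v-1$ is done. If $v$ is a leaf, then $v-1$ is the left child skipped at the last right turn of the search, so it is again done. When $t_u\le1$ for all $u\ge i$, both flags of these nodes are surely off. Hence the output is at most $i$, and its law depends only on $(t_u)_{u<i}$.

\textbf{Item 2.} A subtree rooted at level $j$ is an interval of the order, with total weight $\sum_u2^{j(u)}=(j+1)2^j$. This gives the bound on $|V|$. The function $V$ is affine in the probability of each flag. The corresponding derivative is the expected change in $y_{\rm output}$ when that flag is switched from off to on. This change vanishes unless the search reads the flag, and the search reads at most three flags per level. If a flag at level $j$ is read, both outputs lie in a common subtree rooted at level at most $j+1$. Their values therefore differ by at most $C2^j(\ell+P)$. Summing and using $\chi'\le2$ gives the bound. The formula for $\partial_{p_u}V$ is immediate.

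\textbf{Item 3.} Follow a branch from the root, moving to the left child $u$ if $\theta_u\le5/2$ and to the right child otherwise. In the first case $u$ is never done, so the search cannot enter the right child. In the second case the stop flag of $u$ is always on, so a search entering $u$ ends there. Thus the output is the root or a child of a node on the branch.

\textbf{Item 4.} A node with $t_u>4$ is not the root, and both of its flags are surely on in a neighborhood of $t$. It is never output there, so we may reset $p_u=0$ without changing $V(\cdot,p)$ near $t$. Now $\|p\|_\infty\le5$, so item 2 applies with $P=5$, and $y_1\le\dots\le y_K$. Switching on a flag of $u$ that is read moves the output from the subtree of $u$ to $u$ or to a later node. Hence all derivatives in $t$ are nonnegative.
\end{proof}

\subsection{The Lookup Table}
Given pairs $(a_s,w_s)\in\R^m\times\R^m$ for $s\le M$, consider the following \emph{game}. The player knows all the pairs, and a label $s$ is drawn uniformly. The player adaptively chooses $n$ unit vectors $e_i$ and observes $\ip{a_s}{e_i}/\Lambda+\NN(0,1/m)$, with independent noises. The player then lists $n$ vectors $z_i$ of norm at most $r$, and wins if $\ip{w_s}{z_i}>1$ for some $i$.

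\begin{lemma}\label{lem:code}
There are pairs such that, with $c_s=a_s+w_s$, the following hold.\\
1. The vectors $a_s,w_s,c_s$ have norm at most $2$. Both $\ip{a_s}{c_{s'}}$ and $\ip{w_s}{c_{s'}}$ are within $1/(20A)$ of $\mathbf 1\{s=s'\}$.\\
2. For every $\|z\|\le r$, at most a fraction $N_0^{-3}$ of the labels satisfy $\ip{w_s}{z}>1$.\\
3. Every player wins with probability at most $1/16$.
\end{lemma}
\begin{proof}
Draw all $2M$ vectors independently from $\NN(0,I_m/m)$. By Bernstein's inequality, each condition in item 1 fails with probability at most $Ce^{-cm/A^2}\le Ce^{-c\ell k}$. A union bound over $\mathcal O(M^2)$ conditions shows that item 1 holds with probability at least $0.9$.

Let $\mu$ be the Gaussian law of one pair, and $\hat\mu$ the empirical law of the $M$ pairs. Let $\mathcal S$ consist of all sets
\[
\{(a,w):\ q(a)>0,\ \ip{w}{z_i}\le1\text{ for }i=1,\dots,n\},
\]
where $q$ is a polynomial of degree at most two. Each of the $n+1$ conditions ranges over a class of VC dimension at most $(m+2)^2$. By Sauer's lemma, $\mathcal S$ cuts at most $\mathsf s=(M+1)^{(n+1)(m+2)^2}$ subsets from $M$ points, and $\log\mathsf s\le e^{\ell}$. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL96} bounds the probability of a uniform deviation above $\alpha$ by $8\mathsf s\,e^{-M\alpha^2/32}$. Since $k\ge\ell^2$, with probability at least $0.9$,
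\begin{align}
\sup_{E\in\mathcal S}|\hat\mu(E)-\mu(E)|\le e^{-k/3}.\label{eq:vc}
\end{align}
Fix pairs satisfying item 1 and (\ref{eq:vc}). Item 2 follows from (\ref{eq:params}), because $\mu(\ip wz>1)\le e^{-m/(2r^2)}$.

For item 3 we may assume that the player is deterministic. Let $\mathsf p(o\mid a)$ be the density of the observations $o\in\R^n$ when the address is $a$. Put $\bar{\mathsf p}(o)=\E_\mu[\mathsf p(o\mid a)]$ and $\mathcal R_o(a)=\mathsf p(o\mid a)/\bar{\mathsf p}(o)$. The observations determine all $e_i$ and $z_i$, and $\log\mathcal R_o$ is quadratic in $a$. So the set $E_{o,\alpha}$ of pairs for which $\mathcal R_o(a)>\alpha$ and the player loses belongs to $\mathcal S$. By (\ref{eq:vc}),
\begin{align*}
\PP_{\hat\mu}(\text{lose})&\ge\int\bar{\mathsf p}(o)\int_0^{e^{k/4}}\hat\mu(E_{o,\alpha})\,d\alpha\,do
\ge\int\bar{\mathsf p}(o)\int_0^{e^{k/4}}\mu(E_{o,\alpha})\,d\alpha\,do-e^{-k/12}\\
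&\ge\PP_\mu\big(\text{lose},\ \mathcal R_o(a)\le e^{k/4}\big)-e^{-k/12}.
\end{align*}
Here $\PP_\mu$ refers to the same player facing a fresh Gaussian pair.

Under $\PP_\mu$, the key is independent of $o$, so the player wins with probability at most $nN_0^{-3.5}$. The posterior of $a$ is always Gaussian with covariance at most $I_m/m$. Each observation thus carries at most $\frac12\log(1+\Lambda^{-2})$ nats, and the mutual information satisfies $\E\log\mathcal R\le n/(2\Lambda^2)\le k/200$. Since $x\log(1/x)\le1$, the negative part of $\log\mathcal R$ has mean at most $1$. Markov's inequality gives $\PP_\mu(\log\mathcal R>k/4)\le1/50+4/k$. The three error terms sum to at most $1/16$.
\end{proof}

\subsection{The Hard Instance}
Split $y\in\R^d$ into blocks $y_0,\dots,y_J\in\R^m$ and some unused coordinates. Let
\[
\Omega=\prod_{j=0}^J\big(2^j\rho A\cdot\mathrm{conv}\{0,c_1,\dots,c_M\}\big)\times\{0\}.
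\]
Let $z_j(y)$ be the projection of $y_j/(2^j\rho)$ onto the ball of radius $r$. Assign a label $s(v)$ to each node, and abbreviate $a_{s(v)},w_{s(v)},c_{s(v)}$ to $a_v,w_v,c_v$. A sample $\xi=(\xi_v)_{v\le K}$ consists of independent $\NN(0,I_m/m)$ vectors. With $z=z_{j(v)}(y)$, define
\[
t_v(y)=\ip{w_v}{z},\qquad p_v(y;\xi)=\Lambda e^{\|z\|^2/(2m)}\sin\ip{a_v/\Lambda+\xi_v}{z},
\]
\[
f_\xi(y)=-\ell^2\epsilon\rho\,V\big(t(y),p(y;\xi)\big).
\]
Since $V$ is affine in $p$, the mean $F$ has the same form with $p_v$ replaced by
\[
\bar p_v(y)=\E[p_v(y;\xi)]=\Lambda\sin(\ip{a_v}{z}/\Lambda).
\]

\noindent\textbf{Assumption~\ref{as:f}.} As $r^2\le m$, we have $|p_v|\le2\Lambda$, and $p_v$ is $C\Lambda(1+\|\xi_v\|)$-Lipschitz in $z$. The map $z_j$ is $1/(2^j\rho)$-Lipschitz in $y_j$, which cancels the factor $2^j$ in item 2 of Lemma~\ref{lem:counter}. Cauchy--Schwarz over the blocks gives
\[
L_\xi\le C\ell^2\epsilon\sqrt\ell\,\Lambda\big(1+\max_v\|\xi_v\|\big)=CG\ell^{-1/2}\big(1+\max_v\|\xi_v\|\big).
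\]
Since $\log K\le m$, we have $\E\max_v\|\xi_v\|^2\le C$. Hence $\E[L_\xi^2]\le G^2$.

\medskip
\noindent\textbf{Effect of smoothing.} Call $b$ in the unit ball \emph{good} if $|\ip{a_u}{\delta b_{j(u)}}|$ and $|\ip{w_u}{\delta b_{j(u)}}|$ are at most $\rho/20$ for all nodes $u$. For unit $e$ we have $\PP(|\ip eb|>\alpha)\le2e^{-d\alpha^2/2}$. Together with $\rho\ge2\ell\delta/\sqrt d$, this gives
\begin{align}
\PP(b\text{ is not good})\le4Ke^{-\ell^2/800}\le\epsilon/G.\label{eq:bad}
\end{align}
Let $x^+\in\Omega$. Write its $j$th block as $2^j\rho\sum_s\theta_{j,s}c_s$ with $\theta_{j,s}\ge0$ and $\sum_s\theta_{j,s}\le A$, and put $\theta_u=\theta_{j(u),s(u)}$. Suppose $\|x-x^+\|\le\gamma\epsilon$ and $y=x+\delta b$. Then $\|y_j\|/(2^j\rho)\le2A+1+r/2<r$, so no projection is active and $F$ is smooth near $y$. For good $b$, including $b=0$,
\begin{align}
|t_u(y)-\theta_u|\le\tfrac14,\qquad|\ip{a_u}{z_{j(u)}(y)}-\theta_u|\le\tfrac14\qquad\text{for all }u.\label{eq:read}
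\end{align}
Indeed, item 1 of Lemma~\ref{lem:code}, the shift $x-x^+$ and the shift $\delta b$ each contribute an error of at most $1/20$.

\medskip
\noindent\textbf{Assumption~\ref{as:h}.} Take $x=x^+\in\Omega$. Then $\|\bar p\|_\infty\le A+1$ for good $b$, and $\|\bar p\|_\infty\le\Lambda$ always. By (\ref{eq:bad}) and item 2 of Lemma~\ref{lem:counter}, both $|F|$ and $|F_\delta|$ are at most $\ell^2\epsilon\rho\,2^{J+1}A\le4\Delta/\ell$ on $\Omega$. So the gaps of $\phi$ and $\phi_\delta$ are at most $\Delta$.

\subsection{Every Stationary Point Holds the Last Key}
\begin{lemma}\label{lem:nostat}
For every labeling, every $(\gamma,\delta,\epsilon)$-SSP $x\in\R^d$ satisfies $t_K(x)>1$.
\end{lemma}
\begin{proof}
Let $g=\nabla F_\delta(x)$ and $x^+=\prox_{\gamma h}(x-\gamma g)\in\Omega$. Then $\|x-x^+\|\le\gamma\epsilon$, and Lemma~\ref{lem:prox} gives
\begin{align}
\ip{g}{x'-x^+}\ge-\epsilon\|x'-x^+\|\qquad\text{for all }x'\in\Omega.\label{eq:vi}
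\end{align}
Suppose $t_K(x)\le1$, and consider $y=x+\delta b$ with $b$ good. By (\ref{eq:read}), $t_K(y)\le4$. Also, every node with $t_u(y)\le4$ has $\theta_u\le4.25$ and $|\ip{a_u}{z_{j(u)}(y)}|\le4.5$. For such a node, $|\bar p_u|\le5$ and $\cos(\ip{a_u}{z_{j(u)}(y)}/\Lambda)\ge1/2$. In particular, item 4 of Lemma~\ref{lem:counter} applies at $y$.

By item 3 of that lemma and (\ref{eq:bad}), some node $v$ satisfies $\E[\omega_v(t(y))\mathbf 1_{\rm good}]\ge1/(4\ell)$. This node has $\theta_v\le4.25$, since otherwise $\omega_v=0$ for all good $b$. Let $j=j(v)$, and obtain $x'\in\Omega$ from $x^+$ by replacing block $j$ with $2^j\rho Ac_v$. Then $\|x'-x^+\|\le4A2^j\rho$.

Moving $y$ in the direction $x'-x^+$ changes only $z_j$, at rate $\dot z=Ac_v-\sum_s\theta_{j,s}c_s$. By item 1 of Lemma~\ref{lem:code}, each level-$j$ node with $t_u(y)\le4$ has $\ip{w_u}{\dot z}\ge-5$ and $\ip{a_u}{\dot z}\ge-5$. Moreover $\ip{a_v}{\dot z}\ge A-5$, so $x'\ne x^+$. Nodes with $t_u(y)>4$ contribute nothing. By items 2 and 4 of Lemma~\ref{lem:counter}, the derivative of $V(t(y),\bar p(y))$ in this direction satisfies
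\[
\dot V\ge2^j\Big[\frac{A-5}2\,\omega_v-C\ell\Big],\qquad\text{so}\qquad\E[\dot V\mathbf 1_{\rm good}]\ge\frac{2^jA}{16\ell}.
\]
Using $g=\E[\nabla F(y)]$, $\|\nabla F\|\le G$ and (\ref{eq:bad}), we get
\[
\ip g{x'-x^+}\le-\ell^2\epsilon\rho\,\frac{2^jA}{16\ell}+\epsilon\|x'-x^+\|\le\Big(1-\frac\ell{64}\Big)\epsilon\|x'-x^+\|.
\]
This contradicts (\ref{eq:vi}) for $\ell>128$.
\end{proof}

\subsection{The Keys Are Found Slowly}
Draw the labels independently and uniformly. Treat the output as one more query, so that there are at most $N_0/\ell^{22}+1\le nK/2$ queries.

Consider a modified oracle with a stage index $i$, initially $1$. On a query $y$, it first increases $i$ by one if $i\le K$ and $t_i(y)>1$. It then answers with $t_u$ replaced by $0$ for all $u\ge i$. By item 1 of Lemma~\ref{lem:counter}, the answer involves no node after $i$. It involves node $i$ only through the number $\ip{a_i/\Lambda+\xi^{(e)}_i}{z_{j(i)}(y)}$, where $e$ is the queried sample.

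The modified answer equals the true one unless $t_u(y)>1$ for some $u$ larger than the stage index before the query. Call this event an \emph{accident}. In the modified run, the labels of such nodes have not been used yet and are conditionally uniform. By item 2 of Lemma~\ref{lem:code}, the probability of any accident is at most $N_0\cdot K\cdot N_0^{-3}\le1/8$. Without an accident the two runs coincide. In that case, by Lemma~\ref{lem:nostat}, the output is an SSP only if all $K$ stages end.

Call stage $i$ \emph{short} if it ends within $n$ queries after the query that started it (within the first $n$ queries if $i=1$). We claim that this has probability at most $1/16$. Condition on the algorithm's randomness, and on the labels and all sample components of the nodes before $i$. These determine the run up to the start of stage $i$, and are independent of $s(i)$ and the vectors $\xi_i^{(e)}$.

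A player in the game can now simulate the next $n$ answers, pretending that the stage does not end. To answer a query to sample $e$, the player splits $z_{j(i)}(y)$ into a part in the span of the directions already measured with this sample and an orthogonal part. The measurement along the first part is known. Along the orthogonal part, $\xi_i^{(e)}$ is Gaussian and independent of $s(i)$ and the past, so one observation in the game supplies it. Finally, the player lists the vectors $z_{j(i)}(y)$ of the $n$ queries that follow the start of the stage. The simulation is exact until the stage ends, so the player wins whenever the stage is short. The claim follows from item 3 of Lemma~\ref{lem:code}.

If all $K$ stages end within $nK/2$ queries, then at least $K/2$ of them are short. By Markov's inequality, this has probability at most $1/8$. The success probability, averaged over the labels, is thus at most $1/4$. Some fixed labeling therefore has success probability at most $1/4$. \qed

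\section{Proof of Proposition~\ref{prop:gauss}}
Consider one pass through the loop, and write $\bar g=\nabla F_\delta(x)$. Since $\|Z_i\|$ is independent of $u_i$ and the rounding is unbiased, $\E[\hat c_iZ_i]=\bar g$.

Let $q_\xi(a)=\PP(\hat c_i=a\mid\xi_i=\xi)$ and $H_i=-\log q_{\xi_i}(\hat c_i)$. We have $|\hat c_i|\le2|c_i|$ and $\nu_d\ge\sqrt{d/2}$. So item 3 of Lemma~\ref{lem:smooth} gives $q_\xi(a)\le2e^{-ca^2/L_\xi^2}$. Using $q(1-\log q)\le2\sqrt q$ on $(0,1]$,
\[
\E[\hat c_i^2(1+H_i)\mid\xi_i]\le C\sum_{k\in\mathbb Z}4^ke^{-c4^k/L_{\xi_i}^2}\le CL_{\xi_i}^2.
\]
Thus $\E[\hat c_i^2(1+H_i)]\le B\epsilon^2/4$ for a suitable $C_0$. By Markov's inequality, a pass is accepted with probability at least $3/4$. The expected number of evaluations is therefore at most $8B/3$.

Condition on $\mathcal F=\sigma(\xi_i,\hat c_i:i\le B)$, which determines acceptance. The $Z_i$ remain independent, and the conditional density of $Z_i$ relative to $\NN(0,I_d)$ is at most $e^{H_i}$. With $m_i=\E[Z_i\mid\mathcal F]$, the conditional laws therefore satisfy
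\[
\mathsf D(Z_i-m_i)+\tfrac12\|m_i\|^2=\mathsf D(Z_i)\le H_i.
\]
On acceptance, apply Lemma~\ref{lem:epi} with weights $\theta_i=\hat c_i/(B\epsilon)$ and the remaining weight on $Z_0$. Conditionally on $\mathcal F$, this gives
\begin{align}
\mathsf D\Big(\frac{g-\bar g}{\epsilon}\Big)\le\sum_i\frac{\hat c_i^2H_i}{B^2\epsilon^2}+\frac1{2\epsilon^2}\Big\|\frac1B\sum_i\hat c_im_i-\bar g\Big\|^2.\label{eq:condKL}
\end{align}
Before conditioning on acceptance, the vectors $\hat c_im_i$ are i.i.d.\ with mean $\bar g$ and second moment at most $2\E[\hat c_i^2H_i]$. So the right side of (\ref{eq:condKL}) has mean at most $1/2$. It is nonnegative, so its mean given acceptance is at most $2/3$. Convexity of relative entropy completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}
Let $h_\lambda$ be the Moreau envelope of $h$, and set
\[
U=F_\delta+h_\lambda,\qquad \tau=\lambda\epsilon^2/2,\qquad S=T\lambda,\qquad L=\sqrt d\,G/\delta.
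\]
The hypotheses give
\begin{align}
L^2\le\frac1{d\lambda^2}=\frac1{\lambda\gamma},\qquad\lambda G^2\le\gamma\epsilon^2,\qquad S\epsilon^2\ge\Delta+\gamma\epsilon^2\log d.\label{eq:up}
\end{align}
In particular, $\nabla U$ is $2/\lambda$-Lipschitz, so $\E[U(z_0)]\le\phi_\delta(x_0)+\gamma\epsilon^2$. Since $F_\delta$ is $G$-Lipschitz, $\inf U\ge\inf\phi_\delta-\lambda G^2/2$. Hence
\begin{align}
\E[U(z_0)]-\inf U\le\Delta+2\gamma\epsilon^2\le S\epsilon^2.\label{eq:gapU}
\end{align}
For a process on $[0,S]$, write $\Av[\,\cdot\,]=\frac1S\E\int_0^S(\cdot)\,ds$.

\medskip
\noindent\textbf{Step 1: The iterates follow a diffusion with a small drift error.}
Give each inner update the duration $\lambda/d$. Let $s'$ and $s''$ be the last outer and inner grid times not exceeding $s$. Define a process $\widetilde W$ whose increment over update $(t,j)$ is
\[
-\frac{\lambda}{d\sqrt{2\tau}}\big(g_{t,j}-\nabla F_\delta(z_t)\big),
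\]
and interpolate it with independent Brownian bridges.

If $g_t$ had law $\NN(\nabla F_\delta(z_t),\epsilon^2I_d)$, the $g_{t,j}$ would be i.i.d.\ $\NN(\nabla F_\delta(z_t),d\epsilon^2I_d)$, and $\widetilde W$ would be Brownian on that outer interval. Also, $z_t$ is determined by $z_0$ and the past of $\widetilde W$. By Proposition~\ref{prop:gauss}, data processing and the chain rule, the law of $\widetilde W$ given $z_0$ has relative entropy at most $T$ with respect to Wiener measure. Lemma~\ref{lem:follmer}, applied given $z_0$, yields $\widetilde W=W+\int_0^\cdot e_s\,ds$ with $2\tau\Av\|e\|^2\le4\tau T/S=2\epsilon^2$.

The iterates are therefore the grid values of the process with $X_0=z_0$ and
\[
dX_s=b_s\,ds+\sqrt{2\tau}\,dW_s,\qquad b_s=-\nabla F_\delta(X_{s'})-\nabla h_\lambda(X_{s''})+\sqrt{2\tau}\,e_s.
\]
Put $\mathcal A=\Av\|b\|^2$ and $\mathcal E=\Av\|b+\nabla U(X)\|^2$. Both are finite, since there are finitely many updates and the gradients grow at most linearly. On a grid of mesh $\eta$, Cauchy--Schwarz bounds the average squared displacement since the last grid time by $2\eta^2\mathcal A+4\tau d\eta$. Hence
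\begin{align}
\Av\|X_s-X_{s'}\|^2\le2\lambda^2(\mathcal A+d\epsilon^2),\qquad\Av\|X_s-X_{s''}\|^2\le2\lambda^2(\mathcal A/d^2+\epsilon^2).\label{eq:disp}
\end{align}
Together with (\ref{eq:up}), this gives
\[
\mathcal E\le3\big(L^2\Av\|X_s-X_{s'}\|^2+\lambda^{-2}\Av\|X_s-X_{s''}\|^2+2\epsilon^2\big)\le12\mathcal A/d+18\epsilon^2.
\]
Next, It\^o's formula, applied to mollifications of $U$, gives
\[
\E[U(X_S)-U(X_0)]\le S\,\Av\ip{\nabla U(X)}{b}+2S\tau d/\lambda.
\]
Since $2\ip{\nabla U}{b}\le\|b+\nabla U\|^2-\|b\|^2$, inequality (\ref{eq:gapU}) implies $\mathcal A\le\mathcal E+(2d+2)\epsilon^2$. As $d\ge24$, the two bounds combine to
\begin{align}
\mathcal E\le C\epsilon^2,\qquad\mathcal A\le Cd\epsilon^2.\label{eq:EA}
\end{align}

\noindent\textbf{Step 2: Comparison with a stationary diffusion.}
Let $q(z)=\epsilon(\gamma^2\epsilon^2+\|z-x_0\|^2)^{1/2}$, $\widetilde U=U+q$ and $\pi\propto e^{-\widetilde U/\tau}$. The term $q$ appears only in the analysis, and $\|\nabla q\|\le\epsilon$. From $q(z)\ge\epsilon\|z-x_0\|_1/\sqrt d$ we get $\int e^{-q/\tau}dz\le(\lambda\epsilon\sqrt d)^d$. The density of $z_0$ is at most $(\lambda\epsilon)^{-d}$, and $\E[q(z_0)]\le2\gamma\epsilon^2$. Therefore
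\[
\tau\KL(\mathrm{Law}(z_0)\|\pi)\le\E[U(z_0)]-\inf U+2\gamma\epsilon^2+\tfrac12\tau d\log d\le CS\epsilon^2.
\]
Let $\mathbf Q$ be the law of $X$, and let $\mathbf P$ be the law of the stationary diffusion in Lemma~\ref{lem:fk}. The process $X$ solves the equation of that diffusion when it is driven by $W+(2\tau)^{-1/2}\int_0^\cdot(b_s+\nabla\widetilde U(X_s))ds$. By Lemma~\ref{lem:follmer}, data processing and (\ref{eq:EA}),
\begin{align}
\tau\KL(\mathbf Q\|\mathbf P)\le CS\epsilon^2+\tfrac S4(2\mathcal E+2\epsilon^2)\le CS\epsilon^2.\label{eq:pathKL}
\end{align}

\noindent\textbf{Step 3: Integration by parts against the gradient mapping.}
Define
\[
v(z)=\GG_{\gamma h_\lambda}(z,\nabla F_\delta(z)),\qquad\Gamma(z)=\ip{\nabla U(z)}{v(z)}.
\]
Lemma~\ref{lem:prox} gives $v=\nabla F_\delta(z)+\nabla h_\lambda(z-\gamma v)$. Monotonicity of $\nabla h_\lambda$ then implies $\Gamma\ge\|v\|^2$.

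Let $P=\prox_{\gamma h_\lambda}$. If $P$ is smooth, the Jacobian of $v$ is $(I-P')/\gamma+P'\nabla^2F_\delta$, where $0\preceq P'\preceq I$. By item 2 of Lemma~\ref{lem:smooth},
\[
\mathrm{div}\,v\le d/\gamma+dG/\delta\le2d/\gamma=\epsilon^2/\tau.
\]
In general, mollifying $P$ gives the same bound in the sense of distributions. It then holds almost everywhere, since $v$ is Lipschitz. Note that the curvature $1/\lambda$ of $h_\lambda$ does not enter this bound.

For $\psi\in C_c^\infty$ with $\int\psi^2d\pi=1$, integration by parts and Young's inequality give
\begin{align*}
\int\Gamma\psi^2d\pi&=\int\big[\tau\psi^2\mathrm{div}\,v+2\tau\psi\ip v{\nabla\psi}-\psi^2\ip{\nabla q}v\big]d\pi\\
&\le2\epsilon^2+\frac12\int\|v\|^2\psi^2d\pi+4\tau^2\int\|\nabla\psi\|^2d\pi.
\end{align*}
Since $\|v\|^2\le\Gamma$, Lemma~\ref{lem:fk} applies to $\Gamma/(8\tau)$ with $a=\epsilon^2/(2\tau)$. Now use the entropy inequality $\E_{\mathbf Q}[Y]\le\KL(\mathbf Q\|\mathbf P)+\log\E_{\mathbf P}[e^Y]$ with $Y=\frac1{8\tau}\int_0^S\Gamma(X_s)ds$. By (\ref{eq:pathKL}),
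\begin{align}
\Av[\Gamma(X)]\le C\epsilon^2.\label{eq:Gamma}
\end{align}

\noindent\textbf{Step 4: Passing to the feasible output.}
For convex $\psi$, $z\in\dom\psi$ and $\beta>0$, define
\[
\DD_{\beta,\psi}(z,g)=\max_y\Big\{\psi(z)-\psi(y)+\ip g{z-y}-\frac{\|y-z\|^2}{2\beta}\Big\}.
\]
Strong concavity, compared at $y=z$, gives $\DD_{\beta,\psi}(z,g)\ge\frac\beta2\|\GG_{\beta\psi}(z,g)\|^2$.

Draw $s$ uniformly from $[0,S]$, and put $z=X_s$, $z'=X_{s'}$ and $g=\nabla F_\delta(z)$. Then $\hat x=\prox_{\lambda h}(z')$ has the law of the output. The maximizer in $\DD_{\gamma,h_\lambda}(z,g)$ is $z-\gamma v(z)$, so convexity of $h_\lambda$ gives $\DD_{\gamma,h_\lambda}(z,g)\le\gamma\Gamma(z)$.

For fixed $g$, the function $\DD_{\gamma,h_\lambda}(\cdot,g)$ is the $1/\lambda$-smooth function $h_\lambda+\ip g\cdot$ minus its convex Moreau envelope. Add its values at $z'$ and $2z-z'$, and drop the second, which is nonnegative. This yields
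\[
\DD_{\gamma,h_\lambda}(z',g)\le2\DD_{\gamma,h_\lambda}(z,g)+\|z-z'\|^2/\lambda.
\]
By (\ref{eq:disp}) and (\ref{eq:EA}), $\E\|z-z'\|^2\le C\lambda\gamma\epsilon^2$. With (\ref{eq:Gamma}), we get $\E[\DD_{\gamma,h_\lambda}(z',g)]\le C\gamma\epsilon^2$.

Let $\varrho=\|z'-\hat x\|$. We have $h_\lambda(z')=h(\hat x)+\varrho^2/(2\lambda)$, $h_\lambda\le h$, and $\|y-z'\|^2\le2\|y-\hat x\|^2+2\varrho^2$. Hence
\[
\DD_{\gamma,h_\lambda}(z',g)\ge\DD_{\gamma/2,h}(\hat x,g)+\Big(\frac1{2\lambda}-\frac1\gamma\Big)\varrho^2-G\varrho
\ge\DD_{\gamma/2,h}(\hat x,g)+\frac{\varrho^2}{4\lambda}-2\lambda G^2.
\]
By (\ref{eq:up}), it follows that $\E[\DD_{\gamma/2,h}(\hat x,g)]\le C\gamma\epsilon^2$ and $\E[\varrho^2]\le C\lambda\gamma\epsilon^2$. So $\hat g=\nabla F_\delta(\hat x)$ satisfies $\E\|\hat g-g\|^2\le L^2\E\|\hat x-z\|^2\le C\epsilon^2$. By Young's inequality,
\[
\E[\DD_{\gamma/4,h}(\hat x,\hat g)]\le\E\Big[\DD_{\gamma/2,h}(\hat x,g)+\frac\gamma4\|\hat g-g\|^2\Big]\le C\gamma\epsilon^2.
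\]
This proves (\ref{eq:rate}) for stepsize $\gamma/4$, and hence for $\gamma$ by Lemma~\ref{lem:prox}.

Finally, suppose $\dom h$ has diameter at most $R$, and let $\theta=\gamma\epsilon/R\le1$. Testing the points $\hat x+\theta(y-\hat x)$ for $y\in\dom h$ gives
\[
\DD_{\gamma/4,h}(\hat x,\hat g)\ge\theta\,\mathcal W_h(\hat x,\hat g)-2\theta^2R^2/\gamma.
\]
Thus $\E[\mathcal W_h(\hat x,\hat g)]\le CR\epsilon$. By Proposition~\ref{prop:gauss}, the expected number of evaluations is at most $3BT$. \qed

\section{Proof of Theorem~\ref{thm:main}}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let $\epsilon'=c_1\epsilon$ for a small absolute constant $c_1$. It suffices to find a feasible point with $\E\|\GG_{\gamma h}\|^2\le C\epsilon'^2$ at expected cost $\mathcal O(N_0)$. Indeed, stop the algorithm at four times this cost and return $x_0$ if it has not finished. Two applications of Markov's inequality then give success probability at least $1/2$.

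\medskip
\noindent\textbf{Case $\gamma\epsilon'\ge\delta/\sqrt d$.} Here $\sqrt d\ge G/\epsilon'$, so Theorem~\ref{thm:upper} applies with accuracy $\epsilon'$. Its cost is $\mathcal O(N_0)$, because $\rho_0=\gamma\epsilon$ and $\Delta/(\epsilon\rho_0)\ge\log d$.

\medskip
\noindent\textbf{Case $\gamma\epsilon'<\delta/\sqrt d$.} Here $\rho_0=\Theta(\delta/\sqrt d)$, and we use the variance-reduced 0-PGD of \cite{CYH25}. We recall its analysis in a form that covers every $\gamma$.

Let $\bar L=dG/\delta$ and $q=\lceil\sqrt d\,G/\epsilon'\rceil$. Iterate $x_{t+1}=\prox_{\eta h}(x_t-\eta g_t)$ with $\eta=1/(2\bar L)$ for $T=\lceil\bar L\Delta/\epsilon'^2\rceil$ steps. When $q$ divides $t$, let $g_t$ be the average of $q^2$ copies of (\ref{eq:ghat}). Otherwise, add to $g_{t-1}$ the average of $q$ copies of $\hat g_\delta(x_t;u,\xi)-\hat g_\delta(x_{t-1};u,\xi)$.

Put $e_t=g_t-\nabla F_\delta(x_t)$ and $s_t=x_{t+1}-x_t$. The estimator (\ref{eq:ghat}) has second moment at most $CdG^2$ and is $dL_\xi/\delta$-Lipschitz in $x$. The errors within a period form a martingale, so
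\[
\sum_t\E\|e_t\|^2\le CT\epsilon'^2+\bar L^2\sum_t\E\|s_t\|^2.
\]
Since $-g_t-s_t/\eta\in\partial h(x_{t+1})$ and $\nabla F_\delta$ is $\bar L$-Lipschitz,
\[
\phi_\delta(x_{t+1})\le\phi_\delta(x_t)-\bar L\|s_t\|^2+\|e_t\|^2/(2\bar L).
\]
Summing shows that $\bar L^2\E\|s_t\|^2$ and $\E\|e_t\|^2$ are at most $C\epsilon'^2$ on average over $t$. By Lemma~\ref{lem:prox},
\[
\|\GG_{\gamma h}(x_{t+1},\nabla F_\delta(x_{t+1}))\|\le\|e_t\|+3\bar L\|s_t\|.
\]
So $x_{t+1}$ for a uniformly random $t$ has the required guarantee. The cost is $\mathcal O(qT+q^2)=\mathcal O(N_0)$. \qed

\end{document}
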